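# SHARP INFORMATION INEQUALITIES FOR THE SOFT RELAXATION OF CONDITIONAL MUTUAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional mutual information (CMI) can be made differentiable by replacing exact categorical matches with inner products of probability vectors. The existing guarantee for this penalty, soft Product-CMI, concerns fixed alphabets and the one-hot limit. We determine what an optimizer can achieve outside that regime. With $K$ categories per variable, the least population value of the penalty is $-\frac32\log K+\log\log K+O(1)$. For vectors within $\delta$ of one-hot, the worst-case gap between soft and hard CMI has order $\log(1+K\delta)$, and we find its leading term in both directions. At $\delta=K^{-1/3}$, the penalty can be about $-\log K$ while the true CMI is about $\log K$, its maximum. We also describe all joint entropies that the relaxation can produce. For any number of variables, they fill an explicit polytope up to an additive $\log\log K+O(1)$. Consequently, finitely many linear information inequalities imply all the others, which is false for Shannon entropy. The same inequalities are exactly those satisfied by similarity-sensitive entropy with positive semidefinite kernels.

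## 1 INTRODUCTION

Fair learning and data repair often impose conditional independence through a penalty on $I(U;V\mid W)$. To make this penalty differentiable, Anonymous (2026) represents each categorical value by a probability vector and compares observations through inner products. The resulting estimator, soft Product-CMI, has population value

$$J=\mathbb E\left[\log\frac{m_{UVW}\,m_W}{m_{UW}\,m_{VW}}\right],\tag{1}$$

where $m_S$ is the mean similarity, in the variables $S$, between an observation and an independent copy. That work shows that the soft and hard estimators differ by $O_p(a_n)$ when the vectors approach one-hot vectors at rate $a_n$. The law and the alphabets are fixed, and growing alphabets are left open.

During training, however, the optimizer chooses the vectors, and it is rewarded for any choice that lowers (1). Zero is the minimum of CMI because Shannon entropy is submodular. This raises a question: *which information inequalities survive the relaxation, and how far can soft vectors move the penalty from the CMI it represents?* Our answer has three parts.

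- **All information inequalities:** For any number of variables, we identify the region of soft entropies up to an additive $\log\log K+O(1)$. Its linear inequalities are decided by a finite linear program.
- **The range of the penalty:** Submodularity survives with a factor $\frac12$ on the joint entropy. This gives sharp bounds on $J$ for alphabets of any sizes. For equal alphabets, we find the least value up to an additive constant.
- **The soft-to-hard gap:** The gap vanishes uniformly over laws exactly when $K\delta\to0$. Beyond this threshold, the worst overestimate changes regime at $\delta=K^{-1/2}$ and the worst underestimate at $\delta=K^{-1/3}$.

## 2 RELATED WORK

**Differentiable categorical information.** The closest work is Anonymous (2026), which introduces the estimator studied here. Its transfer theorem uses a positive lower bound on the relevant probabilities and densities. Our gap bounds need no such assumption. A different relaxation applies the Shannon formula to a table of soft counts (Ji et al., 2019; Xu, 2026). We compare the two in Section 6.

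**Similarity-sensitive entropy.** The quantity $-\mathbb E\log m_S$ is the order-one entropy of Leinster & Cobbold (2012), except that their similarities have unit diagonal. Gallego et al. (2020) define joint entropy and CMI from it using product kernels. They conjecture concavity for positive definite kernels satisfying a multiplicative triangle inequality. Bavaud (2022) gives nonconcave examples for general similarities. Miller (2026) disproves the conjecture and proves concavity for the one-dimensional Laplace kernel. Thus it is known that information defined through kernels can be negative. To our knowledge, earlier work gives neither sharp bounds for the inner-product relaxation nor a classification of the inequalities that remain valid.

**Information inequalities.** Shannon entropy satisfies inequalities beyond monotonicity and submodularity (Zhang & Yeung, 1998). For four or more variables, no finite list of linear inequalities implies all the others (Matúš, 2007). Our classification shows that this difficulty disappears after relaxation.

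The proofs borrow several standard tools. These are the Gibbs variational principle of rate–distortion theory, which Bavaud (2022) also connects with similarity, the variational bound of Barber & Agakov (2003), random codebooks, and a covering argument from kernel regression (Devroye & Krzyżak, 1989).

## 3 SOFT PRODUCT-CMI: POPULATION FORM AND CONSTRAINTS

### 3.1 Soft Entropies

Let $\mathcal X$ be a set of $N$ variables. An observation $\omega$ carries a probability vector $p^X(\omega)$ on $K_X$ categories for each $X\in\mathcal X$. For nonempty $S\subseteq\mathcal X$, define

$$\kappa_S(\omega,\omega')=\prod_{X\in S}p^X(\omega)^\top p^X(\omega'),\qquad m_S(\omega)=\mathbb E'\kappa_S(\omega,\omega'),\qquad \mathcal H(S)=-\mathbb E\log m_S,$$

where $\mathbb E'$ averages over an independent copy $\omega'$. For one-hot vectors, $\mathcal H$ is the Shannon entropy $H$. In general,

$$J=\mathcal H(UW)+\mathcal H(VW)-\mathcal H(W)-\mathcal H(UVW).$$

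Variables are categorical unless stated otherwise. A continuous variable contributes the Gaussian factor $\exp(-\|x-x'\|^2/2h^2)$ in place of an inner product.

### 3.2 The Constraint Polytope

Given $k=(k_X)\in[0,\infty]^{\mathcal X}$, let $\mathcal C(k)$ consist of the vectors $f=(f(S))_{S\ne\emptyset}$ for which there exist numbers $z_T\ge0$ and $a_{X,T}\ge0$, indexed by $X\in T\subseteq\mathcal X$, with two properties.

First, for all nonempty $S\subseteq T$,

$$f(S)\le z_T+\sum_{X\in S}a_{X,T},\qquad\text{with equality when }S=T.\tag{2}$$

Second, for every nonempty $S$, every possibly empty $R\subseteq S$, and every choice of sets $T_X\ni X$ for $X\in R$,

$$f(S)\le\sum_{T\in\{T_X:\,X\in R\}}z_T+2\sum_{X\in R}a_{X,T_X}+\sum_{X\in S\setminus R}k_X.\tag{3}$$

Each distinct $T$ is counted once in the first sum.

Informally, $z_T$ is the information needed to find an observation similar to $\omega$ in the variables $T$, and $a_{X,T}$ is the remaining mismatch in $X$. Combining different partners in (3) doubles the mismatch costs.

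The set $\mathcal C(k)$ is the projection of a polyhedron. It is a polytope when $k$ is finite. When every $k_X=\infty$, it is a polyhedral cone, denoted by $\mathcal C_\infty$.

### 3.3 Relation to the Sample Estimator

The estimator $\widehat I_n^{\rm S}$ replaces $m_S$ by a leave-one-out average $M^{\rm S}_{S,i}$ and averages the log-ratio over the sample. Its hard counterpart $\widehat I_n^{\rm H}$ uses exact label matches. For a finitely supported law, $\widehat I_n^{\rm S}\to J$ almost surely, since the empirical frequencies converge and all limiting masses are positive. The errors constructed below therefore persist with unlimited data.

## 4 WORST-CASE GUARANTEES

This section states the results. Appendix A contains the proofs, which use the laws of Section 5 for sharpness. Logarithms are natural, and constants implicit in $O(\cdot)$, $\lesssim$, and $\gtrsim$ depend only on $N$.

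### 4.1 Assumptions and Local-Mass Bounds

A1 **(Support).** The observation has finite support.

A2 **(Alphabets).** $2\le K_X\le K$ for every categorical $X$, where $K\ge3$.

A3 **(Softness).** Each categorical variable has a label, also written $X$, and $p^X(X)\ge1-\delta$, where $0\le\delta\le\frac12$.

Condition A3 says that $\|p^X-e_X\|_1\le2\delta$. Write $J^{\rm H}$ for (1) with exact label matching. When all variables are categorical, $J^{\rm H}$ equals $I:=I(U;V\mid W)$.

**Lemma 1** (Local-mass bounds)**.** *Under A1, let $\phi_S=\bigotimes_{X\in S}p^X$. For every fixed vector $\psi$ with $\|\psi\|_2\le1$,*

$$\mathbb E\frac{\langle\phi_S,\psi\rangle}{\sqrt{m_S}}\le1,\qquad\qquad \mathbb E\frac1{m_S}\le\prod_{X\in S}K_X.\tag{4}$$

The second bound holds for arbitrary laws and makes $\log m_S$ uniformly integrable. Hence $\mathcal H$ is weakly continuous in the law of the probability vectors, and our categorical bounds extend beyond A1 by approximation.

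### 4.2 Theoretical Results

**Theorem 1** (Soft entropy region)**.** *Suppose A1–A2 hold, and set $k_X=\log K_X$.*

*(a) Every law satisfies $\mathcal H\in\mathcal C(k)$.*

*(b) If every $K_X\ge2^{N-1}+2$, then for each $f\in\mathcal C(k)$ there is a law with*

$$\max_S|\mathcal H(S)-f(S)|\le\log\log K+O(1).$$

**Corollary 1** (All linear inequalities)**.** *For real coefficients $c_S$, the following statements about $\sum_Sc_S\mathcal H(S)\ge0$ are equivalent:*

*(i) It holds for all soft representations on all finite alphabets.*

*(ii) It holds on $\mathcal C_\infty$.*

*(iii) It holds on all finite probability spaces when the inner products are replaced by arbitrary positive semidefinite kernels with values in $[0,1]$ and unit diagonal.*

*In particular, for each $N$, finitely many such inequalities imply all the others.*

For two variables, the cone is $\max\{f(U),f(V)\}\le f(UV)\le2f(U)+2f(V)$ with $f\ge0$. For every $N$, it contains all nonnegative monotone subadditive set functions, as the choice $a=0$, $z=f$ shows. Submodularity therefore fails, and the next result gives its replacement.

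**Theorem 2** (Range of soft Product-CMI)**.** *Under A1–A2,*

$$\mathcal H(UW)+\mathcal H(VW)\ge\mathcal H(W)+\tfrac12\mathcal H(UVW),\tag{5}$$

*and*

$$-\tfrac12\log(K_UK_VK_W)\le J\le\log\min\{K_U,K_V\}+\tfrac12\log K_W.\tag{6}$$

*For all alphabet sizes, both ends of (6) are attained within $O(\log\log K)$. If $K_U=K_V=K_W=K$, then*

$$\inf J=-\tfrac32\log K+\log\log K+O(1).\tag{7}$$

Thus the constant $\frac12$ in (5) is optimal. Since $\mathcal C(k)$ scales linearly with $k$, (7) also shows that the order $\log\log K$ in Theorem 1 cannot be reduced.

We next restrict the softness of the representations.

**Theorem 3** (Distribution-free transfer)**.** *Suppose A2–A3 hold.*

*(a) Allow continuous variables of total dimension $D\ge0$. For every bandwidth and every law whose hard log-ratio is integrable,*

$$|J-J^{\rm H}|\le12(1+9^D)\log(1+K\delta).$$

*(b) On every categorical sample in which each observed label triple occurs at least twice,*

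$$|\widehat I_n^{\rm S}-\widehat I_n^{\rm H}|\le36\log(1+K\delta).$$

*(c) Some law with $K$ categories per variable has $I=0$ and $J\ge\frac14\log(1+K\delta)$.*

The sample condition in (b) is exactly what makes all the hard local masses positive. With growing alphabets, $K_n\delta_n\to0$ is therefore necessary and sufficient for uniform transfer. Above this threshold, the two directions of error behave differently.

**Theorem 4** (Leading terms of the gap)**.** *Let $K_U=K_V=K_W=K\ge3$ and $1/K\le\delta\le\frac12$, and write $K\delta=K^r$. Over laws satisfying A1 and A3,*

$$\begin{aligned}
\sup\,(J-I)&=\min\{2r,\ r+\tfrac12\}\log K+O(\log\log K),\\
\sup\,(I-J)&=\min\{3r,\ 2\}\log K+O(\log\log K),\\
\sup\,(-J)&=\min\{3r,\ \tfrac32\}\log K+O(\log\log K),
\end{aligned}$$

*uniformly in $\delta$.*

In particular, keeping the vectors within $K^{-1/2}$ of one-hot leaves the least value of the penalty unchanged to first order.

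## 5 EVALUATION ON EXPLICIT LAWS

We now exhibit the extremal laws. Their values are calculated in Appendix B.

### 5.1 Constructions

Give $X$ the alphabet $\{0,\dots,L_X-1\}\cup\{*\}$, where $L_X=K_X-1$. Put $s_\varepsilon(x)=(1-\varepsilon)e_x+\varepsilon e_0$. With probability

$$\eta=1/(2+\log K),$$

an observation is an *anchor*: its vectors are one-hot, and its type is chosen uniformly from those listed in Table 1. Otherwise it is *ordinary*. Laws B and D use $K$ categories per variable, with $L=K-1$.

Table 1: Extremal laws. Labels are independent and uniform on the non-$*$ symbols, except as indicated.

| Law | Ordinary labels | Ordinary $(p^U,p^V,p^W)$ | Anchor labels |
|---|---|---|---|
| A | independent | $s_{\varepsilon_U}(U),\ s_{\varepsilon_V}(V),\ s_{\varepsilon_W}(W)$ | $(0,*,0)$; $(*,0,0)$ |
| B | $W=U+V \bmod L$ | $s_\varepsilon(U),\ s_\varepsilon(V),\ s_\varepsilon(W)$ | $(0,*,0)$; $(*,0,0)$ |
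| C | $U=V$, uniform on $\min\{L_U,L_V\}$ symbols | $e_U,\ e_V,\ s_\varepsilon(W)$ | $(*,*,0)$ |
| D | independent | $(1-\delta)e_U+\delta e_V,\ e_V,\ s_\varepsilon(W)$ | $(*,*,0)$; $(V,V,W)$ |

Anchors are too rare for their own log-ratios to matter. They act by inflating selected local masses of all the ordinary observations.

### 5.2 Negative Penalties and Hidden Dependence

For $K_X^{-1}\le\varepsilon_X\le K_X^{-1/2}$, Law A has

$$J\le-\sum_X\log(K_X\varepsilon_X)+O(\log\log K).\tag{8}$$

For $K^{-1}\le\varepsilon\le K^{-1/3}$, Law B has

$$I=\log K+O(1),\qquad J\le\log K-3\log(K\varepsilon)+O(\log\log K).\tag{9}$$

Among ordinary observations in Law B, $V$ and $W$ reveal $U$ completely. At $\varepsilon=K^{-1/3}$, this law nevertheless scores about $\log K$ below every conditionally independent one-hot law.

### 5.3 Spurious Dependence

With $\varepsilon=K_W^{-1/2}$, Law C attains the upper end of (6) within $O(\log\log K)$. With $\varepsilon=\min\{\delta,K^{-1/2}\}$, Law D has

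$$I=O(1),\qquad J\ge\log(K\delta)+\log(K\varepsilon)-O(\log\log K).\tag{10}$$

## 6 DISCUSSION AND LIMITATIONS

The inner-product relaxation retains exactly the linear information inequalities common to all positive semidefinite similarity kernels. It approximates hard CMI uniformly only when $\delta=o(1/K)$. By comparison, the CMI of the soft-count table $\mathbb E[p^U\otimes p^V\otimes p^W]$ is nonnegative. That table is within $3\delta$ of the label law in total variation, so Fano's inequality bounds its gap by $O(\delta\log(K/\delta))$. Soft counts thus have a much stronger worst-case guarantee on large alphabets.

Our results concern the values available to an optimizer. They do not show that gradient descent on a particular architecture finds the extremal laws. We determine the second-order term only in (7). Gaussian factors satisfy the inequalities of Corollary 1, but we do not claim that these are the only inequalities they satisfy.

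## REPRODUCIBILITY STATEMENT

All results are analytic, and no experiments were run. The appendices give the proofs and the calculations for Section 5.

## SUPPLEMENTARY MATERIAL

## A COMPLETE PROOFS

### A.1 Proof of Lemma 1

Since $\kappa_S$ is symmetric and nonnegative, the arithmetic–geometric mean inequality gives

$$\left\|\mathbb E\frac{\phi_S}{\sqrt{m_S}}\right\|_2^2=\mathbb E\mathbb E'\frac{\kappa_S(\omega,\omega')}{\sqrt{m_S(\omega)m_S(\omega')}}\le\mathbb E\mathbb E'\frac{\kappa_S(\omega,\omega')}{m_S(\omega)}=1.$$

Cauchy–Schwarz gives the first bound. This argument applies to any nonzero feature vectors with nonnegative inner products.

For the second, let $\mu=\mathbb E\phi_S$. Because $\phi_S$ is a probability vector, Jensen's inequality gives $1/m_S\le\sum_{x:\mu(x)>0}\phi_S(x)/\mu(x)$. Each summand has expectation one. ∎

We record two consequences. For any event $A$ of positive probability, Jensen's inequality and $m_S\le1$ give

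$$0\le\mathbb E[-\log m_S\mid A]\le|S|\log K-\log\mathbb P(A).\tag{11}$$

If anchors have total probability $\eta=1/(2+\log K)$ and $\mathbb E_o$ denotes expectation over ordinary observations, it follows that

$$\mathcal H(S)=\mathbb E_o[-\log m_S]+O(1).\tag{12}$$

### A.2 Proof of Theorem 1

**Necessity.** We allow the observation and its partners to have different laws, which will be needed for (7). Let $\rho$ and $\nu$ be finitely supported, let $\omega\sim\rho$, and put

$$m_S^\nu(\omega)=\sum_y\nu(y)\kappa_S(\omega,y),\qquad\mathcal H^\nu(S)=-\mathbb E_\rho\log m_S^\nu.$$

Consider the sets $T$ for which $m_T^\nu>0$ on the support of $\rho$. When $\nu=\rho$, these are all the sets. Given $\omega$, draw independent partners $Y_T$ with

$$\mathbb P(Y_T=y\mid\omega)=\nu(y)q_T(\omega,y),\qquad q_T(\omega,y)=\frac{\kappa_T(\omega,y)}{m_T^\nu(\omega)}.$$

Define

$$z_T=\mathbb E\log q_T(\omega,Y_T),\qquad a_{X,T}=-\mathbb E\log\kappa_X(\omega,Y_T).$$

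Both are nonnegative: $z_T$ is an average Kullback–Leibler divergence, and $\kappa_X\le1$. We show that $\mathcal H^\nu$ satisfies (2) and that $\mathcal H^\rho$ satisfies (3).

Equality in (2) at $S=T$ follows from the definition of $q_T$. For $S\subseteq T$,

$$m_S^\nu(\omega)\ge\mathbb E\left[\frac{\kappa_S(\omega,Y_T)}{q_T(\omega,Y_T)}\,\middle|\,\omega\right].$$

Taking logarithms and applying Jensen's inequality proves (2).

For (3), let $\mathcal T=\{T_X:X\in R\}$ and $Y=(Y_T)_{T\in\mathcal T}$. Let $\rho_y$ be the law of $\omega$ given $Y=y$. Since $\rho=\sum_y\mathbb P(y)\rho_y$, the function

$$Q(y\mid\omega)=\mathbb P(y)\,m_S^{\rho_y}(\omega)/m_S^\rho(\omega)$$

sums to one over $y$. Using nonnegativity of divergence twice, and then conditional independence of the partners,

$$\mathbb E\log\frac{m_S^{\rho_Y}(\omega)}{m_S^\rho(\omega)}
=\mathbb E\log\frac{Q(Y\mid\omega)}{\mathbb P(Y)}
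\le\mathbb E\log\frac{\mathbb P(Y\mid\omega)}{\prod_{T\in\mathcal T}\nu(Y_T)}
=\sum_{T\in\mathcal T}z_T.\tag{13}$$

Conditionally on $Y$, apply the first bound of Lemma 1 under $\rho_Y$ to

$$\psi=\bigotimes_{X\in R}p^X(Y_{T_X})\otimes\bigotimes_{X\in S\setminus R}K_X^{-1/2}\mathbf 1,$$

which has norm at most one. Jensen's inequality and averaging over $Y$ yield

$$-\mathbb E\log m_S^{\rho_Y}(\omega)\le-2\,\mathbb E\log\langle\phi_S(\omega),\psi\rangle=2\sum_{X\in R}a_{X,T_X}+\sum_{X\in S\setminus R}k_X.$$

Adding (13) proves (3). Taking $\nu=\rho$ proves (a).

**Sufficiency.** Fix $f\in\mathcal C(k)$ with witnesses $z,a$. In the alphabet of $X$, reserve a symbol $*$ and $2^{N-1}+1$ disjoint blocks of size

$$B_X=\left\lfloor\frac{K_X-1}{2^{N-1}+1}\right\rfloor\gtrsim K_X.$$

Assign one block to each $T\ni X$, leaving one spare block. For each $T$, take a codebook of $n_T=\lceil e^{z_T}\rceil$ words. A word specifies one symbol from block $T$ for every $X\in T$. We choose the codebooks below.

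There are two kinds of observations.

- With probability $1-\eta$, the observation is ordinary. Draw one word uniformly and independently from each codebook. For each $T\ni X$, the vector $p^X$ puts mass $2^{-N}e^{-a_{X,T}}$ on the $X$-symbol of the word from codebook $T$. These masses sum to at most $\frac12$. The remainder is spread uniformly over the spare block.
- With probability $\eta$, the observation is an anchor. Draw $T$ uniformly, and then a word uniformly from its codebook. For $X\in T$, the vector $p^X$ is one-hot at the corresponding symbol. For $X\notin T$, it is $e_*$.

An ordinary observation meets an anchor carrying its own word from codebook $T$ with probability $\gtrsim\eta/n_T$. By the equality in (2), $m_T\gtrsim\eta e^{-f(T)}$. Hence (12) gives

$$\mathcal H(T)\le f(T)+\log\log K+O(1)$$

for every choice of codebooks.

For the reverse bound, choose all symbols of all words independently and uniformly in their blocks. Write $k(R)=\sum_{X\in R}k_X$ and $a_T(R)=\sum_{X\in R}a_{X,T}$. Averaged over this choice, two independently drawn words from codebook $T$ agree on a nonempty set $R\subseteq T$ with probability at most

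$$n_T^{-1}+\prod_{X\in R}B_X^{-1}\lesssim e^{-z_T}+e^{-k(R)}.$$

We now bound the codebook average of $\mathbb E_om_S$. An anchor of type $T$ contributes zero unless $S\subseteq T$. In that case, its contribution is

$$\lesssim e^{-a_T(S)}\big(e^{-z_T}+e^{-k(S)}\big)\le2e^{-f(S)},$$

by (2), and by (3) with $R=\emptyset$.

For an ordinary partner, expand each inner product over its blocks. A term assigns some variables $R_0$ to spare blocks and the others, in groups $R_T$, to blocks $T$. Independence across codebooks bounds its average by a constant times

$$e^{-k(R_0)}\prod_{T:R_T\ne\emptyset}\big(e^{-z_T-2a_T(R_T)}+e^{-k(R_T)}\big).$$

After expanding this product, every exponent is the negative of a right-hand side of (3). Each term is therefore at most $e^{-f(S)}$, and the number of terms depends only on $N$.

Thus $\sum_Se^{f(S)}\mathbb E_om_S$ has codebook average $O(1)$. Fix codebooks for which it is $O(1)$. Jensen's inequality and (12) give $\mathcal H(S)\ge f(S)-O(1)$ for all $S$. ∎

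### A.3 Proof of Corollary 1

The necessity argument with $R=S$ uses only feature vectors of norm at most one with nonnegative inner products. Hence (ii) implies (i) and (iii).

Suppose (i) holds and $f\in\mathcal C_\infty$. For large $t$, give every variable $\lceil\exp(t(1+\max_Sf(S)))\rceil$ categories. Then $tf\in\mathcal C(k)$, and Theorem 1(b) gives $\mathcal H=tf+O(\log t)$. Dividing by $t$ and letting $t\to\infty$ proves (ii).

Finally, suppose (iii) holds. Split every atom of a soft law into $M$ equally likely copies, and raise the diagonal of each Gram matrix to one. The matrices remain positive semidefinite, and each local mass changes by at most $1/M$. Letting $M\to\infty$ proves (i). ∎

### A.4 Proof of Theorem 2

**The inequalities.** Retain the two laws from Appendix A.2. Apply (3) to $S=R=UVW$ with $T_U=UW$ and $T_V=VW$, and average the two choices $T_W=UW$ and $T_W=VW$. Together with (2), this gives

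$$\begin{aligned}
\mathcal H^\rho(UVW)&\le z_{UW}+z_{VW}+2a_{U,UW}+2a_{V,VW}+a_{W,UW}+a_{W,VW}\\
&=2\mathcal H^\nu(UW)+2\mathcal H^\nu(VW)-(z_{UW}+a_{W,UW})-(z_{VW}+a_{W,VW})\\
&\le2\mathcal H^\nu(UW)+2\mathcal H^\nu(VW)-2\mathcal H^\nu(W).
\end{aligned}\tag{14}$$

For $\nu=\rho$, this is (5). Hence $J\ge-\frac12\mathcal H(UVW)\ge-\frac12\log(K_UK_VK_W)$.

Next, (2) implies monotonicity, so $J\le\mathcal H(UW)-\mathcal H(W)$. Apply (3) to $S=UW$, first with $R=T_W=\{W\}$ and then with $R=\emptyset$:

$$\mathcal H(UW)\le2\mathcal H(W)+k_U,\qquad\mathcal H(UW)\le k_U+k_W.$$

Averaging gives $J\le k_U+\frac12k_W$. Symmetry in $U$ and $V$ completes (6). Law A with $\varepsilon_X=K_X^{-1/2}$ and Law C prove sharpness.

**The second-order term.** Appendix B gives the upper bound in (7). For the lower bound, put

$$Z=\frac{m_{UW}m_{VW}}{m_Wm_{UVW}},\qquad\text{so that}\qquad -J=\mathbb E\log Z.$$

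For an event $A$, take $\rho=\mathbb P(\cdot\mid A)$ in (14). Since $m^\rho_{UVW}\le m_{UVW}/\mathbb P(A)$,

$$\mathbb E\left[\log\frac{m^\nu_{UW}m^\nu_{VW}}{m^\nu_W\,m_{UVW}}\,\middle|\,A\right]\le\tfrac12\mathbb E[-\log m_{UVW}\mid A]-\tfrac12\log\mathbb P(A).\tag{15}$$

Let $A_0=\{m_{UVW}>K^{-11/4}\}$ and $\beta=\mathbb P(A_0)$. Let $\widetilde m_S$ be the contribution to $m_S$ from partners outside $A_0$, and let $\sigma_S=\mathbb E[\mathbf 1_{A_0^c}\phi_S]$. Then $\|\sigma_S\|_2^2=\mathbb E[\mathbf 1_{A_0^c}\widetilde m_S]$, so $\|\sigma_{UVW}\|_2^2\le K^{-11/4}$. Summing out one coordinate increases the squared norm by at most a factor $K$. Therefore

$$\mathbb E[\mathbf 1_{A_0^c}\widetilde m_{UW}]\le K^{-7/4},\qquad\mathbb E[\mathbf 1_{A_0^c}\widetilde m_{VW}]\le K^{-7/4}.\tag{16}$$

Partition $A_0^c$ into three events. Let $A_1$ be the part where $\widetilde m_{UW}\ge m_{UW}/2$, let $A_2$ be the remaining part where $\widetilde m_{VW}\ge m_{VW}/2$, and let $A_3$ be the rest. Ignore null events. Up to an additive $O(1-\log\mathbb P(A_j))$, the mean $\mathbb E[\log Z\mid A_j]$ has the following upper bounds.

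- On $A_0$, (15) with $\nu=\mathbb P$ gives $\frac{11}8\log K$.
- On $A_1$, we have $Z\le2\widetilde m_{UW}/m_{UVW}$ because $m_{VW}\le m_W$. Jensen's inequality, (11), and (16) give $\frac54\log K$. The same bound holds on $A_2$.
- On $A_3$, take $\nu=\mathbb P(\cdot\mid A_0)$. Then $m_{UW}\le2\beta m^\nu_{UW}$, $m_{VW}\le2\beta m^\nu_{VW}$, and $m_W\ge\beta m^\nu_W$. Equations (11) and (15) give $\frac32\log K+\log\beta$.

Set $b=\max\{\beta,K^{-1/4}\}$. Since $x\log(1/x)$ is bounded on $[0,1]$, averaging yields

$$-J\le\tfrac32\log K-\tfrac\beta8\log K+(1-\beta)\log b+O(1).$$

Both $(b-\beta)\log K$ and $-\beta\log b$ are bounded. Thus

$$-J\le\tfrac32\log K+\log b-\tfrac b8\log K+O(1).$$

Over $b>0$, the right-hand side is largest at $b=8/\log K$. This proves (7). ∎

### A.5 Proof of Theorem 3

**(a)** Let $m_S^{\rm H}$ be the hard mass, and put $\ell_S=m_S/m^{\rm H}_S$ and $\theta=(1-\delta)^6$. Primes refer to the partner. By A3,

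$$(1-\delta)^2\mathbf 1\{X=X'\}\le\kappa_X(\omega,\omega')\le p'^X(X)+\delta.\tag{17}$$

In particular, $\ell_S\ge\theta$.

Let $\xi$ collect the categorical labels in $S$. Let $Y\in\mathbb R^d$ collect its continuous coordinates, with Gaussian factor $G$. For each label vector $x$, define

$$F_x(\omega')=\prod_{X\in S\text{ categorical}}\big(p'^X(x_X)+\delta\big)-\theta\mathbf 1\{\xi'=x\}.$$

These functions are nonnegative and satisfy $\sum_xF_x\le(1+K\delta)^3-\theta=:\Delta$. By (17),

$$m_S-\theta m_S^{\rm H}\le\mathbb E'[F_\xi(\omega')G(Y,Y')].$$

Partition $\mathbb R^d$ into cubes $Q$ of side $h$. On the event $\{\xi=x,Y\in Q\}$, we have $m^{\rm H}_S\ge e^{-d/2}\mathbb P(\xi=x,Y\in Q)$. Hence, for every $x$ and $y'$,

$$\mathbb E\frac{\mathbf 1\{\xi=x\}G(Y,y')}{m_S^{\rm H}}\le e^{d/2}\sum_Q\sup_{y\in Q}G(y,y')\le e^{d/2}\Big(3+2\sum_{j\ge1}e^{-j^2/2}\Big)^d\le9^D.$$

Summing over $x$ gives

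$$\mathbb E(\ell_S-\theta)\le9^D\Delta.\tag{18}$$

Now $1+\Delta\le(1+K\delta)^3+6\delta\le(1+K\delta)^6$, and $1/\theta\le(1+K\delta)^6$. Jensen's and Bernoulli's inequalities yield

$$-6\log(1+K\delta)\le\mathbb E\log\ell_S\le6\cdot9^D\log(1+K\delta).$$

The difference $J-J^{\rm H}$ contains two such terms with each sign, which proves (a).

**(b)** Apply the same notation to the empirical law, with $D=0$. Every soft self-similarity is at least $\theta$, and $nm_S^{\rm H}\ge2$. Therefore

$$0\le\frac{M^{\rm S}_{S,i}}{M^{\rm H}_{S,i}}-\theta\le\frac{n(m_S-\theta m_S^{\rm H})}{nm^{\rm H}_S-1}\le2(\ell_S-\theta).$$

Use (18), and repeat the last step of (a) with $2$ in place of $9^D$.

**(c)** Let $U=V=W=\xi$. The label $\xi$ equals $0$ with probability $\frac12$ and is otherwise uniform on the other $K-1$ symbols. Take $p^U=p^V=e_\xi$ and $p^W=s_\delta(\xi)$. Then $I=0$ and $m_{UVW}=m_{UW}=m_{VW}\le m_W$. On $\{\xi\ne0\}$, we have $m_{UW}\le1/(2K-2)$ and $m_W\ge m_{UW}+\delta/2$. Thus

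$$J=\mathbb E\log\frac{m_W}{m_{UW}}\ge\tfrac12\log\big(1+(K-1)\delta\big)\ge\tfrac14\log(1+K\delta).\qquad∎$$

### A.6 Proof of Theorem 4

The three lower bounds follow, in order, from (10), from (9) with $\varepsilon=\min\{\delta,K^{-1/3}\}$, and from (8) with $\varepsilon_X=\min\{\delta,K^{-1/2}\}$. We prove the upper bounds with remainder $O(1)$.

Write $F\preceq c$ if $(\mathbb EF^\gamma)^{1/\gamma}\le Cc$ for absolute constants $\gamma\in(0,1]$ and $C$. By Cauchy–Schwarz and $(x+y)^\gamma\le x^\gamma+y^\gamma$, such bounds may be multiplied and added a bounded number of times. By Jensen's inequality, $F\preceq c$ implies $\mathbb E\log F\le\log c+O(1)$.

Let $\pi$ be the label law and $\mu=\mathbb E\phi_{UVW}$. We use the same letters for their marginals and conditionals. For any nonnegative function $g$ of a label vector $\xi$,

$$\mathbb E[g(\xi)/\pi(\xi)]\le\sum_xg(x).\tag{19}$$

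Put $t=K\delta\ge1$, and recall that every $\ell_S\ge2^{-6}$. Applying (17) one variable at a time, and using $p'^U(U)\le2\kappa_U$ in the last line, gives

$$\begin{aligned}
m_W&\le\mu(W)+\delta,\\
m_{UW}&\le\delta m_W+\mu(U,W)+\delta\mu(U),\\
m_{UVW}&\le\delta m_{VW}+2\delta m_{UW}+\delta\mu(U,V)+\mu(U,V,W).
\end{aligned}\tag{20}$$

**Underestimation.** By (19) and the first two lines of (20),

$$\ell_W\preceq t,\qquad\frac{\ell_{UW}}{\ell_W}\lesssim\frac\delta{\pi(U\mid W)}+\frac{\mu(U,W)+\delta\mu(U)}{\pi(U,W)}\preceq t.$$

The same bound holds with $V$ in place of $U$. Therefore

$$I-J=\mathbb E\log\left(\frac{\ell_{UW}}{\ell_W}\cdot\frac{\ell_{VW}}{\ell_W}\cdot\frac{\ell_W}{\ell_{UVW}}\right)\le3\log t+O(1).$$

Also, $\mathcal H(UVW)\le H(U,V,W)+O(1)$. By (5),

$$\begin{aligned}
I-J&\le I+\tfrac12H(U,V,W)+O(1)\\
&=\tfrac12\big(I+H(U,W)+H(V\mid W)\big)+O(1)\le2\log K+O(1).
\end{aligned}$$

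This proves the second assertion. The third follows from $-J\le I-J$ and (6).

**Overestimation.** We have $J-I=\mathbb E\log F$ for $F=\ell_{UVW}\ell_W/(\ell_{UW}\ell_{VW})$. The last line of (20) gives

$$F\lesssim\frac{\delta}{\pi(U\mid V,W)}\frac{\ell_W}{\ell_{UW}}+\frac{\delta}{\pi(V\mid U,W)}\frac{\ell_W}{\ell_{VW}}+\frac{\delta\mu(U,V)}{\pi(U,V,W)}\frac{\ell_W}{\ell_{UW}}+\frac{\mu(U,V,W)}{\pi(U,V,W)}\ell_W.\tag{21}$$

By (19) and $\ell_W\preceq t$, the first three terms are $\preceq t^2$ and the last is $\preceq t$.

For a second bound, let $\bar m=(p^W)^\top\mathbb E[p^W\mid U]$. Apply Lemma 1 conditionally on $U$, with $\psi=\mathbb Ep^W$. It gives $\mathbb E[m_W/\sqrt{\bar m}]\le1$ and $\mathbb E[1/\bar m]\le K$. Consequently,

$$\Gamma:=m_W/\bar m\preceq\sqrt K.$$

By (17), $m_{UW}\ge\frac14\pi(U)\bar m$, so

$$\frac{\ell_W}{\ell_{UW}}\le4\,\frac{\pi(U\mid W)}{\pi(U)}\Gamma=4\,\frac{\pi(W\mid U)}{\pi(W)}\Gamma.$$

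The first and third terms of (21) are therefore at most four times

$$\delta\cdot\frac{\pi(U\mid W)}{\pi(U\mid V,W)}\cdot\frac1{\pi(U)}\cdot\Gamma\qquad\text{and}\qquad\delta\cdot\frac{\mu(U,V)\pi(W\mid U)}{\pi(U,V,W)}\cdot\frac1{\pi(W)}\cdot\Gamma.$$

By (19), each is $\preceq\delta\cdot1\cdot K\cdot\sqrt K=t\sqrt K$. The second term of (21) is symmetric to the first. Hence $F\preceq t\min\{t,\sqrt K\}$, which proves the first assertion. ∎

## B CALCULATIONS FOR THE EXPLICIT LAWS

By (12), it suffices to average over ordinary observations. We combine pointwise lower bounds on masses with $\mathbb E_o\log m_S\le\log\mathbb E_om_S$. For a uniform label $X$,

$$\|\mathbb Es_\varepsilon(X)\|_2^2=\varepsilon^2+(1-\varepsilon^2)/L_X.\tag{22}$$

Adding the anchors changes each Shannon entropy by $O(1+\eta\log K)=O(1)$, which gives the stated values of $I$.

**Law A.** The anchors give $m_{UW}\ge\eta\varepsilon_U\varepsilon_W/2$ and $m_{VW}\ge\eta\varepsilon_V\varepsilon_W/2$. They contribute nothing to $m_{UVW}$, because each contains a $*$. By (22),

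$$\mathbb E_om_{UVW}\lesssim\frac1{K_UK_VK_W},\qquad\mathbb E_om_W\le\eta\Big(\varepsilon_W+\frac1{L_W}\Big)+\varepsilon_W^2+\frac1{L_W}\lesssim\varepsilon_W.$$

This proves (8). If every $K_X=K$ and $\varepsilon_X=K^{-1/2}$, the last bound improves to $\mathbb E_om_W\lesssim\eta K^{-1/2}$. Then

$$J\le\log\frac{K^{-3}\cdot\eta K^{-1/2}}{\eta^2K^{-2}}+O(1)=-\tfrac32\log K+\log\log K+O(1),$$

as required for (7).

**Law B.** The bounds for $m_{UW}$, $m_{VW}$, and $m_W$ are unchanged. The labels are pairwise independent, and the triple is uniform on $L^2$ values. Expanding $\mathbb E_o\phi_{UVW}$ into eight terms gives

$$\mathbb E_om_{UVW}\le\|\mathbb E_o\phi_{UVW}\|_2^2\lesssim L^{-2}+\varepsilon^2L^{-2}+\varepsilon^4L^{-1}+\varepsilon^6\lesssim K^{-2}.$$

Thus $J\le\log(K^{-2}\varepsilon^{-3}\eta^{-2})+O(1)$, which is (9).

**Law C.** The masses $m_{UVW}$, $m_{UW}$, and $m_{VW}$ coincide. By (22), their ordinary mean is $\lesssim(\min\{K_U,K_V\}K_W)^{-1}$. The anchors give $m_W\ge\eta K_W^{-1/2}$. Hence

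$$J\ge\log\min\{K_U,K_V\}+\tfrac12\log K_W+\log\eta-O(1).$$

**Law D.** The first anchor type gives $m_W\ge\eta\varepsilon/2$, and the second gives $m_{UVW}\ge\eta\delta(1-\varepsilon)/(2L^2)$.

Among ordinary observations, each of $p^U$ and $p^V$ has uniform mean and is independent of $p^W$. Ordinary partners therefore contribute at most $L^{-1}(\varepsilon^2+L^{-1})$ to each of $\mathbb E_om_{UW}$ and $\mathbb E_om_{VW}$. The first anchor type contributes zero to these means, and the second contributes at most $L^{-2}$. Both means are thus $\lesssim K^{-2}$, and

$$J\ge\log(\eta^2K^2\delta\varepsilon)-O(1),$$

which is (10). ∎
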